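# Beyond the log m Speedup: Optimal Convergence with Multiway Preferences on the Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner minimizes a smooth convex function by offering up to $m$ points and observing which one is best. In Euclidean space, Saha, Feldman, Koren and Mansour showed that this feedback improves on pairwise comparisons by a factor $\log m$, and that this is optimal for well-conditioned objectives. We show that the speedup can be linear in $m$ when the decisions are mixtures of $d$ items, and we determine the query complexity. Let $Q$ be the ratio of curvature to target error. For $Q\le d$, and a user who cannot resolve polynomially small differences, the complexity is

$$\widetilde\Theta\Big(Q+\min\Big\{d,\ \frac{d\,Q^{1/3}}{m}\Big\}\Big).$$

The pairwise case is also new. We prove that $\widetilde O(d+\sqrt{dQ})$ comparisons suffice at every accuracy, compared with $\widetilde O(d\sqrt Q)$ function values for accelerated methods. For $Q\le d^3$ this is optimal up to logarithms, even among algorithms that see exact function values.

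## 1 Introduction

Many decisions that are tuned through user choices are mixtures: a portfolio of assets, a blend of content sources, or a lottery over policies. The system can display several candidates and record which is chosen, but it sees neither losses nor gradients. How much does it gain by displaying more candidates at once?

**Multiway Preference Feedback.** Saha et al. (2023) posed this question for convex optimization, building on the dueling models of Jamieson et al. (2012) and Saha et al. (2021). They found that $m$ parallel duels give a speedup of $m$. The winner among $m$ points, which they call *battling* feedback, gives only $\log m$. Their lower bound counts bits: an answer carries $\log m$ bits, and locating a point in a Euclidean ball takes $\Omega(d)$ of them.

**Related Works and Limitations.** For Euclidean smooth problems with $Q\le d^2$, the complexity of duels is now known to be of order $d\sqrt Q$. The upper bound is due to Richtárik and Mahran (2026) and Lobanov (2026). The lower bound of Dorn et al. (2026) holds even for function values.

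On the simplex, the best guarantees we know are these:

- Finite differences with the entropic method of Nesterov (2005) use $\widetilde O(d\sqrt Q)$ values.
- The method of Protasov (1996) uses $\widetilde O(d^2)$ values.
- A direct simulation of Frank–Wolfe (Jaggi, 2013) uses $\widetilde O(Q\lceil d/m\rceil)$ battling queries.

Gorbunov et al. (2022) save a factor $\sqrt d$ for solutions of small $\ell_1$ norm, but for unconstrained problems with Euclidean smoothness and value feedback.

**Motivation: The Role of the Decision Space.** A battling query can be simulated by $m-1$ duels, so there is an exponential gap between $\log m$ and the largest conceivable speedup. Counting suggests where to look. A deterministic learner with $T$ queries has at most $m^T$ possible outputs. If few queries minimize every linear function, the domain must therefore be close to a polytope with few vertices. Every polytope with $d$ vertices is an image of the simplex, which makes the simplex the basic case.

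**Our contributions.**

1. **Duels.** We give an algorithm that uses $\widetilde O(d+\sqrt{dQ})$ comparisons (Theorem 4), saving a factor $\min\{\sqrt Q,\sqrt d\}$ over $d\sqrt Q$. Up to logarithms, finding the best mixture to accuracy $1/d$ costs no more than finding the best single item. Theorem 5 gives a matching lower bound for exact values.
2. **Battling feedback.** We give an algorithm that uses $\widetilde O(Q+dQ^{1/3}/m)$ queries (Theorem 6). At fixed accuracy and for $m\le d$, one winner index is thus as useful as $m$ exact function values, up to logarithms.
3. **Optimality.** A lower bound based on set disjointness (Theorem 7) shows that the better of the two algorithms is optimal for every $m$ when $Q\le d$.

| Query size | Number of queries, up to logarithms |
|---|---|
| $2\le m\le Q^{1/3}$ | $d$ |
| $Q^{1/3}\le m\le d/Q^{2/3}$ | $dQ^{1/3}/m$ |
| $m\ge d/Q^{2/3}$ | $Q$ |

## 2 Preliminaries and Problem Statement

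**Notation.** Let $d\ge2$, and let $\mathcal D=\{x\in\mathbb R^d_{\ge0}:\sum_i x_i=1\}$, with vertices $e_1,\dots,e_d$. Logarithms are natural, and $a_+=\max\{a,0\}$. For a differentiable convex $f$ on $\mathcal D$ with minimizer $x^*$, put $\Delta(x)=f(x)-f(x^*)$. The *gain* at $x$ towards $v\in\mathcal D$ is

$$g_x(v)=\langle\nabla f(x),x-v\rangle .$$

Writing $g_x(i)=g_x(e_i)$, we have $g_x(v)=\sum_i v_i\,g_x(i)$. Convexity gives

$$\sum_i x_i^*\,g_x(i)\ge\Delta(x). \tag{1}$$

### 2.1 Problem Setup

We assume that $|g_x(v)|\le G$ for a known $G\ge1$, and that

$$f(x+s(v-x))\le f(x)-s\,g_x(v)+s^2/2\qquad(x,v\in\mathcal D,\ s\in[0,1]). \tag{2}$$

This normalizes the Frank–Wolfe curvature to one. The target error is $\epsilon=1/Q\le1$.

Before normalization, $\beta$-smoothness in $\ell_1$ or $\ell_2$ allows $Q=4\beta/\epsilon$. More generally, let $F$ be $\beta$-smooth in any norm on a polytope with vertices $a_1,\dots,a_d$ and diameter $R$. Then $f(x)=F(\sum_i x_ia_i)$ allows $Q=\beta R^2/\epsilon$.

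**Battling Feedback:** A query is a list $S$ of at most $m$ points of $\mathcal D$. The oracle names a point $x\in S$ with $f(x)\le\min_S f+\xi$, choosing adversarially among such points. We call $\xi\ge0$ its *resolution*, so $\xi=0$ is exact argmin feedback.

**Dueling Feedback:** This is the case $m=2$.

**Objective.** Let $T_m^*$ be the least query budget with which a randomized algorithm outputs an $x$ with $\Delta(x)\le\epsilon$, with probability at least $2/3$, for every such $f$ and oracle.

Throughout, $P=C_0\,dQG$ for a sufficiently large absolute constant $C_0$, and $\ell=\log P$. All upper bounds assume $0\le\xi\le P^{-40}$.

**Theorem 1 (Query complexity on the simplex).** *Let $64\le Q\le d$, $m\ge2$ and $0<\xi\le P^{-40}$. Up to factors polylogarithmic in $m/\xi$,*

$$T_m^*\asymp Q+\min\{d,\ dQ^{1/3}/m\}.$$

The upper bound does not depend on $\xi$ and also holds for $\xi=0$. Only the lower bound in Theorem 7(b) needs $\xi>0$.

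### 2.2 Line Search and Initialization

We measure progress by $\Phi(x)=\min\{1/\Delta(x),\,2Q\}$. The next lemma is proved in Appendix A.

**Lemma 2 (Line search).** *There is a routine $\mathrm{LS}(x,v)$ that uses $O(\ell)$ duels and returns $x'\in[x,v]$ with $f(x')\le\min_{[x,v]}f+P^{-10}$. If $\Delta(x)\le1$, then:*

*(a) $g_{x'}(v)\le2P^{-5}$.*

*(b) Every $y\in\mathcal D$ with $f(y)\le\min_{[x,v]}f+2P^{-10}$ satisfies $\Phi(y)\ge\Phi(x)-P^{-7}$. If also $\Delta(x)>\epsilon$, then*

$$\Phi(y)\ge\Phi(x)+\frac14\Big(\frac{g_x(v)_+}{\Delta(x)}\Big)^2-P^{-7}.$$

Both algorithms start at the winner of a knockout tournament among the vertices, which costs $O(d/m+\log d)$ queries. Averaging (2) at $x=x^*$, $s=1$, $v=e_i$ over $i\sim x^*$ shows that some vertex has $\Delta\le1/2$. The starting point therefore has $\Delta\le1/2+d\xi$.

Each algorithm then makes at most $2P^2$ moves, and a move raises $f$ by at most $2P^{-10}$. Hence $\Delta\le1$ throughout. If any iterate has $\Delta\le\epsilon$, the output has $\Delta\le2\epsilon$. After halving $\epsilon$ and adjusting $C_0$, it suffices to show that some iterate has $\Delta\le\epsilon$.

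## 3 Dueling Convex Optimization on the Simplex

### 3.1 Proposed Algorithm: Dueling-FW

The algorithm never estimates a full gradient. In each iteration it draws one item with probability proportional to its weighted absolute gain, and learns the sign of that gain. Duels can do this without knowing the scale of $f$.

**Lemma 3 (Sampling by duels).** *There is a routine $\mathrm{Sample}(x,w)$ that uses $O(\ell^4)$ duels and returns an item and a sign. Suppose $\Delta(x)>\epsilon$ and $w\in[P^{-2},P^2]^d$. With probability at least $1-P^{-3}$, the output is $(I,\operatorname{sign}g_x(I))$, where $I$ is a function of fresh randomness and*

$$\Pr[I=i]=\frac{w_i|g_x(i)|}{\sum_j w_j|g_x(j)|}.$$

The proof, in Appendix B, adapts precision sampling (Andoni et al., 2011; Jayaram and Woodruff, 2018) to comparisons.

We keep a score $\psi_i$ for each item and convert it into a weight through

$$\omega(u)=\begin{cases}2e^u,&u\ge0,\\ 2/(1-u),&u\le0.\end{cases}$$

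The exponential branch keeps positive scores logarithmic. The other branch limits how many samples are spent on poor items. Related combinations of entropy and a logarithmic barrier are used in bandit problems (Bubeck et al., 2018).

> **Algorithm 1: Dueling-FW**
>
> Set $N=\lceil C\ell^2(d+\sqrt{dQ})\rceil$ for a large absolute constant $C$. Set $\eta=\sqrt{d/N}$ and $\psi=0$. Initialize $x$ as in Section 2.2, and repeat $N$ times:
>
> 1. Put $w_i=\omega(\psi_i)$ and $W=\sum_iw_i$. Update $x\leftarrow\mathrm{LS}(x,w/W)$.
> 2. Draw $(i,\sigma)\leftarrow\mathrm{Sample}(x,w)$.
> 3. Update $\psi_i\leftarrow\psi_i+\eta\sigma/w_i$ and $x\leftarrow\mathrm{LS}(x,e_i)$.
>
> Return $x$.

**Theorem 4 (Convergence of Dueling-FW).** *For every $Q\ge1$, we have $T_2^*=O\big((d+\sqrt{dQ})\,\ell^6\big)$.*

*Proof.* Let $\phi(u)=\int_0^u\omega$. This equals $2(e^u-1)$ for $u\ge0$ and $-2\log(1-u)$ for $u\le0$.

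The function $1/\omega$ is $\tfrac12$-Lipschitz. So for $|t|\le1$, the ratio $\omega(u+t/\omega(u))/\omega(u)$ is within $|t|$ of $1$. An update therefore at most doubles a weight, and integrating over $t$ gives

$$\phi\big(u+\eta\sigma/\omega(u)\big)-\phi(u)\le\eta\sigma+\eta^2/2. \tag{3}$$

**A stopping time.** Put $\overline W=400d\ell$. Just before step 2, consider the conditions

$$\Delta(x)>\epsilon,\qquad W\le\overline W,\qquad \min_i\psi_i\ge-P^2. \tag{4}$$

Let $\tau\le N$ be the number of iterations completed before (4) first fails, with $\tau=N$ if it never fails. Under (4), Lemma 3 applies. At a cost of $NP^{-3}\le1/P$ in probability, we may analyze the process in which all these samples are exact.

Let $g_t$ and $\Delta_t$ refer to the point at step 2 of iteration $t$, and put $\lambda_t=1/\sum_i w_i|g_t(i)|$. Below, sums over $t$ run over $t\le\tau$, and $\psi^\tau$ denotes the scores after $\tau$ updates.

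**The scores track the gains.** Given the past, the increment of $\psi_i$ has mean $\eta\lambda_tg_t(i)$ and mean absolute value $\eta\lambda_t|g_t(i)|$. Also $\psi_i^\tau\le\log\overline W\le2\ell$, since the last update at most doubles a weight. Averaging with weights $x_i^*$ and using (1) gives

$$\eta\,\mathbf E\sum_t\lambda_t\Delta_t\le2\ell,\qquad\text{and hence}\qquad\eta\,\mathbf E\sum_t\lambda_t\le2\ell Q. \tag{5}$$

It follows that $\mathbf E\|\psi^\tau\|_1\le2\ell dQG\le\ell P$. By Markov's and Jensen's inequalities,

$$\Pr[\min_i\psi_i^\tau<-P^2]\le\ell/P,\qquad \mathbf E\sum_i\log(1+|\psi_i^\tau|)\le2d\ell. \tag{6}$$

**The total weight stays small.** By Lemma 2(a), the sign $\sigma_t$ has conditional mean

$$\lambda_tW g_t(w/W)\le2\lambda_t\overline WP^{-5}.$$

Summing (3), and using (5) and $\eta^2N=d$, we get $\mathbf E\sum_i\phi(\psi_i^\tau)\le1+d/2\le d$. Now $\omega(u)\le2+\phi(u)+2\log(1+|u|)$, so (6) gives $\mathbf E\sum_i\omega(\psi_i^\tau)\le7d\ell$. Thus

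$$\Pr\Big[\sum_i\omega(\psi_i^\tau)>\overline W\Big]\le7/400. \tag{7}$$

**Counting the samples.** Write $\tau=N_++N_-$ according to the signs drawn. By (3),

$$-2\sum_i\log(1+|\psi^\tau_i|)\le\sum_i\phi(\psi_i^\tau)\le\eta(N_+-N_-)+d/2.$$

Hence $\mathbf E[N_--N_+]\le5d\ell/\eta=5\ell\eta N$.

Put $\kappa=c/(\ell^2\eta)$ with $c=10^{-5}$. Call a positive sample $i$ *small* if $g_t(i)\le\kappa\Delta_t$, and *large* otherwise.

- A sample is small with conditional probability at most $\lambda_t\overline W\kappa\Delta_t$. By (5), the expected number of small samples is at most $2\ell\overline W\kappa/\eta=800cN$.
- A large sample raises $\Phi$ by at least $\kappa^2/4-P^{-7}$, by Lemma 2(b). Other moves lower $\Phi$ by at most $P^{-7}$, and $0\le\Phi\le2Q$. So there are at most $12Q/\kappa^2\le12N/(cC)^2$ large samples.

For large $C$, these bounds give

$$\mathbf E\tau\le\Big(\frac5{\sqrt C}+1600c+\frac{24}{(cC)^2}\Big)N\le\frac N{20}.$$

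So (4) fails at some iteration with probability at least $0.95$. By (6) and (7), the second or third condition is responsible with probability at most $7/400+\ell/P$. Including the sampling error, some iterate has $\Delta\le\epsilon$ with probability at least $0.9$. Each iteration uses $O(\ell^4)$ duels. ∎

### 3.2 Lower Bound for Dueling Feedback

**Theorem 5 (Lower bound for exact values).** *Let $Q\ge64$ and let $d$ be sufficiently large. Even for $G=1$, an algorithm that sees exact values of $f$ needs*

$$\Omega\Big(\frac d{\log d}+\min\Big\{d^2,\sqrt{\frac{dQ}{\log^2 d}}\Big\}\Big)$$

*evaluations. Consequently $T_2^*=\widetilde\Theta(d+\sqrt{dQ})$ for $64\le Q\le d^3$, including when $\xi=0$.*

*Proof.* **First term.** We use the standard argument from adaptive sensing (Arias-Castro et al., 2013). Let $f(x)=\langle\zeta-e_c/2,x\rangle$, where $c$ is uniform in $[d]$, $\zeta\sim\mathcal N(0,\rho^2I)$ and $\rho=1/(32\sqrt{\log d})$.

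With probability at least $1-2/d$, we have $\|\zeta\|_\infty\le1/16$. In that case $f$ is admissible, and every $\epsilon$-optimal $x$ has $x_c>1/2$.

We may assume that the $n\le d$ adaptively chosen measurement vectors are orthonormal. Consider the KL divergence from the transcript law without the term $e_c/2$ to the law with it. Its average over $c$ is at most $n/(8\rho^2d)$. By Pinsker's inequality, $c$ is identified with probability at most $1/d+\sqrt{64n\log d/d}$. Hence $n=\Omega(d/\log d)$.

**Second term.** If $Q<1024\,d\log d$, the first term dominates it up to a constant. Otherwise we use the following result.

> (Dorn et al., 2026, Theorem 2.1.) Consider convex $L$-smooth functions on Euclidean $\mathbb R^n$ with a minimizer of norm at most $R$. If $LR^2/\epsilon\ge32$, finding an $\epsilon$-optimal point with probability $2/3$ requires $\Omega(n\min\{n,\sqrt{LR^2/\epsilon}\})$ exact values.

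Let $F$ be such a function, with minimizer $y^*$, for $n=d-1$, $L=1/2$ and $R=1/(4\sqrt{d\log d})$. Draw a uniformly random isometry $U:\mathbb R^{d-1}\to\mathbf1^\perp$. Then $f(x)=F(U^\top x)$ satisfies (2) with $G=1$.

By concentration on the sphere, $\mathbf1/d+Uy^*\in\mathcal D$ with probability at least $1-2d^{-3}$. In that case $\min_{\mathcal D}f=\min F$. The better of two runs on $f$ therefore solves the problem for $F$ with probability at least $2/3$. Since $LR^2/\epsilon=Q/(32d\log d)$, the bound follows. ∎

## 4 Battling Convex Optimization on the Simplex

### 4.1 Proposed Algorithm: Battling-FW

Frank–Wolfe scans all items in each of its $O(Q)$ iterations, and a scan costs about $n=\lceil d/m\rceil$ queries. We show that about $Q^{1/3}$ scans suffice.

The method combines sampled Frank–Wolfe steps (Kerdreux et al., 2018) with reweighting in the spirit of Clarkson (1995). If useful items are plentiful, sampling finds one. If they are scarce, a single scan lists them all and raises their weights. The weight update uses only their order.

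**Useful Notations.** The *probe* of item $i$ at $x$ is the point $x+\frac\epsilon8(e_i-x)$. By (2) and convexity, its value exceeds $f(x)-\frac\epsilon8g_x(i)$ by an amount in $[0,\epsilon^2/128]$. So the winner $i$ of a query or tournament among the probes of a set $A$ satisfies

$$g_x(i)\ge\max_{j\in A}g_x(j)-\epsilon/8. \tag{8}$$

A *scan* builds an $m$-ary knockout tree on all $d$ probes. It then removes the winner $n$ times, replaying the affected matches after each removal. This yields a list $i_1,\dots,i_n$ in $O(n\log d)$ queries. Each listed item satisfies (8) among the items not yet removed.

> **Algorithm 2: Battling-FW**
>
> Set $\theta=Q^{-1/3}$, $N=\lceil10Q(2^{15}+\log d)\rceil$ and $z=\mathbf1/d$. Initialize $x$ as in Section 2.2, and repeat $N$ times:
>
> 1. Query the probes of $m$ independent uniform items, and nominate the winner.
> 2. Nominate one item drawn from $z$.
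> 3. With probability $\theta^2$, run a scan and nominate $i_1$. In that case, put $\pi_j=z_{i_1}+\dots+z_{i_j}$ for all $j\le n$, multiply each $z_{i_j}$ by $1+\theta/\sqrt{\pi_j}$, and renormalize $z$.
> 4. Compute $\mathrm{LS}(x,e_i)$ for each nominee $i$. Replace $x$ by the winner of a tournament among the results.
>
> Return $x$.

**Theorem 6 (Convergence of Battling-FW).** *For all $Q\ge1$ and $m\ge2$, we have $T_m^*=O\big((Q+\lceil d/m\rceil Q^{1/3})\,\ell^2\big)$.*

*Proof.* Consider the potential

$$V=2^{14}\epsilon\,\Phi(x)-\mathrm{KL}(x^*\|z).$$

Initially $V\ge-\log d$, and always $V\le2^{15}$. We show that an iteration starting with $\Delta(x)>\epsilon$ raises $V$ by at least $\epsilon$ in expectation.

Put $r_i=g_x(i)_+/\Delta(x)$. By Lemma 2(b), nominating $i$ raises $\Phi$ by at least $r_i^2/4$, apart from a loss of $P^{-7}$ that we restore at the end. By (8), a winner's $r$ is within $1/8$ of the largest among its competitors.

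The normalizing factor in step 3 is at most $1+2\theta$, because

$$\sum_j z_{i_j}/\sqrt{\pi_j}\le\int_0^1u^{-1/2}\,du=2.$$

So a scan raises the KL term by at most $2\theta$, and an iteration raises it by at most $2\theta^3=2\epsilon$ in expectation. There are four cases.

**(i) At least $n$ items have $r_i\ge1/4$.** Step 1 includes one of them with probability at least $1-(1-n/d)^m\ge1/2$. Its winner then has $r\ge1/8$.

**(ii) $\sum_i z_ir_i^2\ge2^{-10}$.** The nominee of step 2 has $\mathbf E[r^2/4]\ge2^{-12}$.

**(iii) $\max_i r_i\ge1/(16\theta)$.** By (1), $\max_i r_i\ge1$, so a scan nominates an item with $r\ge\frac12\max_i r_i\ge1/(32\theta)$. A scan occurs with probability $\theta^2$.

In each of these cases, $\Phi$ rises by at least $2^{-12}$ in expectation. Hence $V$ rises by at least $4\epsilon-2\epsilon=2\epsilon$.

**(iv) None of the above holds.** Call $i$ *strong* if $r_i\ge1/2$. By (1),

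$$\sum_{i\text{ strong}}x_i^*r_i\ge1/2.$$

While a strong item $i$ remains in the tree, every removed item has $r\ge r_i-1/8\ge r_i/2\ge1/4$. Since (i) fails, a scan must list every strong item.

Suppose the strong item $i$ is listed in position $j$. The first $j$ items all have $r\ge r_i/2$, so the failure of (ii) gives $\pi_jr_i^2/4\le2^{-10}$. The multiplier of $z_i$ is therefore at least $1+16\theta r_i$. Since (iii) fails, $16\theta r_i\le1$, and the logarithm of this multiplier is at least $8\theta r_i$.

A scan thus lowers the KL term by at least $8\theta\cdot\frac12-2\theta=2\theta$. Again $V$ rises by at least $2\theta^3=2\epsilon$ in expectation.

After restoring the loss $2^{14}\epsilon P^{-7}$, the drift is at least $\epsilon$ in every case. Let $\tau$ be the number of iterations until $\Delta\le\epsilon$, capped at $N$. Optional stopping gives $\mathbf E\tau\le Q(2^{15}+\log d)\le N/10$. So the target is reached with probability at least $0.9$.

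Apart from scans, an iteration uses $O(\ell)$ queries. We abort if more than $10N\theta^2=O(Q^{1/3}\log d)$ scans are requested, which happens with probability at most $0.1$. The stated budget follows. ∎

**Remark 1.** For fixed $Q\ge64$ and $m\le d$, Theorems 5 and 6 give $T_m^*=\widetilde\Theta(d/m)$, even when $\xi=0$. Theorem 5 also applies to $m$ parallel duels and to full rankings, since both are determined by $O(m)$ values. In this regime, the exponential gap between batched and battling feedback found by Saha et al. (2023) disappears.

### 4.2 Lower Bound for Battling Feedback

**Theorem 7 (Lower bound for battling feedback).** *Let $64\le Q\le d$ and $m\ge2$. The following hold already for $G=1$.*

*(a) For every $\xi\ge0$, we have $T_m^*=\Omega\big(Q\log(ed/Q)/\log m\big)$.*

*(b) For $0<\xi\le1$, put $\Lambda=\log(dm/\xi)$ and $k=\max\{1,\lfloor(Q/(144\Lambda))^{1/3}\rfloor\}$. Then*

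$$T_m^*+k=\Omega\big(\min\{d,\ dk/m\}/\Lambda\big).$$

In both parts we draw a random instance, so it suffices to consider a deterministic algorithm with $T$ queries.

*Proof of (a).* We use the usual sparse quadratic (Jaggi, 2013). Take $s=\lfloor Q/32\rfloor$ disjoint groups of $b=\lfloor d/s\rfloor\ge32$ items, and hide one uniform item in each group. Let $u$ be uniform on the hidden items, and let $f(x)=\frac14\|x-u\|_2^2$.

Given an output $x$, guess its heaviest item in each group. A wrong guess contributes at least $1/(8s^2)$ to $f(x)$. So an $\epsilon$-optimal output makes at most $s/4$ wrong guesses.

A fixed output does this with probability at most $2^sb^{-3s/4}\le b^{-s/2}$. There are at most $m^T$ outputs, so success requires $m^Tb^{-s/2}\ge2/3$. ∎

*Proof of (b).* We build a chain of $k$ affine functions in the style of Nemirovski and Yudin (1983). To advance along it, the learner must find a key item hidden among costly decoys. Learning which items are costly takes about $d$ bits. Without that knowledge, each link takes about $\min\{d/m,d/k\}$ queries.

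**The instance.** Choose distinct *keys* $c_1,\dots,c_k$ uniformly at random. Each other item is independently

- *free*, with probability $1/8$;
- a *decoy of level $j$*, with probability $1/(8k)$ for each $j\in[k]$;
- *plain*, with probability $3/4$.

Keys also count as free. Decoys and plain items are *costly*.

Let $B(x)$ be the mass of $x$ on costly items, let $t_j(x)$ be its mass on decoys of level $j$, and let $u_j(x)=x_{c_j}+t_j(x)$. With $\gamma=1/(4k^2)$ and $\mu=\gamma/\Lambda$, define

$$h_j(x)=-j\gamma+2B(x)-2\sum_{q<j}t_q(x)-u_j(x),$$

$$F_j=\mu\log\sum_{q\le j}e^{h_q/\mu},\qquad f=4k\epsilon F_k.$$

The coefficients of each $h_j$ lie in $[-1,2]$. So the gains of $f$ are at most $12k\epsilon\le1$ in absolute value. Along any segment of $\mathcal D$, parametrized by $[0,1]$, the second derivative of $f$ is at most $4k\epsilon\cdot9/\mu=144k^3\Lambda\epsilon$. This is at most $1$ if $k\ge2$, and $f$ is affine if $k=1$. Hence $f$ is admissible.

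Say that $x$ *unlocks* level $j$ if $x_{c_j}>t_j(x)$. If it does not, then

$$h_j(x)\ge-k\gamma=-\frac1{4k},\qquad h_q(x)\le h_j(x)-\gamma\quad\text{for all }q>j. \tag{9}$$

The uniform mixture of the keys has $F_k\le-1/k+\mu\log k\le-3/(4k)$. By the first part of (9), an $\epsilon$-optimal point must unlock every level. By the second part, a point that does not unlock level $j$ satisfies

$$F_k(x)\le F_j(x)+\mu ke^{-\Lambda}\le F_j(x)+\xi/4. \tag{10}$$

**The oracle.** With $F_0=-\infty$, write

$$F_j=\mu\log\big(e^{F_{j-1}/\mu}+e^{((h_j+u_j)-u_j)/\mu}\big).$$

Define $\widehat F_j$ by rounding $F_{j-1}$ and $h_j+u_j$ in this formula to multiples of $\xi/4$. Each rounded number takes $O(\Lambda)$ bits, and $|\widehat F_j-F_j|\le\xi/4$.

Given a query $S$, the oracle goes through $j=1,2,\dots$ and computes the first minimizer $y_j$ of $\widehat F_j$ in $S$. It returns $y_j$ as soon as $y_j$ fails to unlock level $j$, or $j=k$. This is a valid answer, by (10), $F_j\le F_k$ and $4k\epsilon\le1$.

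**Stages.** A query *passes* level $j$ if $y_q$ unlocks level $q$ for every $q\le j$. Treat the output as a one-point query at time $T+1$. Let $\tau_j$ be the first time that a query passes level $j$, with $\tau_0=1$.

Put $T_0=\lceil2(T+1)/k\rceil$. Call stage $j$ *short* if $\tau_j\le T+1$ and $\tau_j-\tau_{j-1}<T_0$. Success implies $\tau_k\le T+1$, and then at least half of the stages are short. Hence some fixed stage $j$ is short with probability at least $1/3$.

**A protocol for stage $j$.** Condition on the keys other than $c_j$ and make them public. Alice knows the costly items and the decoys of each level $q<j$. Bob knows the set consisting of $c_j$ and the decoys of level $j$, but not which member is the key.

Alice can evaluate $F_{j-1}$ and $h_j+u_j$, and can run the oracle through level $j-1$. Bob can evaluate $u_j$. They simulate each query as follows.

1. If the query does not pass level $j-1$, Alice announces its answer.
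2. Otherwise she sends the two rounded numbers for every queried point. Bob announces the index of $y_j$, and the item of his set on which $y_j$ has the most mass (a null symbol if his set is empty).
3. Alice says whether that item is free. If it is, they stop and *accept*. If not, they use $y_j$ as the answer.

They reject after $T_0$ executions of steps 2–3, or after $T+1$ queries.

If $y_j$ unlocks level $j$, then Bob's item is $c_j$, which is free. So the simulation is faithful until it stops, and it accepts whenever stage $j$ is short. The protocol is also defined on inputs where Bob's set contains no free item, and on these it never accepts. On every input, Alice and Bob send at most

$$C_A=O\big((T+1)\log m+T_0m\Lambda\big),\qquad C_B=O(T_0\Lambda)$$

bits, respectively.

**Bounding the acceptance probability.** This is a lopsided disjointness problem. We apply the information method of Bar-Yossef et al. (2004).

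For each of the $d'=d-k+1$ remaining items, Alice holds a symbol $a_i\in\{\text{free},1,\dots,j-1,*\}$. Here $*$ means costly and not a decoy of level below $j$. Bob holds a membership bit $b_i$.

The law of a non-key item can be generated from a fair switch $Z_i\in\{\mathsf A,\mathsf B\}$:

- If $Z_i=\mathsf A$, set $b_i=0$. Let $a_i$ be free with probability $1/4$, equal to each $q<j$ with probability $1/(4k)$, and $*$ otherwise.
- If $Z_i=\mathsf B$, set $a_i=*$, and let $b_i=1$ with probability $1/(4k)$.

Draw all $d'$ items independently in this way, and let $\Pi$ be the transcript. Given $Z$, all symbols and bits are independent. Given $b$, the transcript is determined by Alice's messages. Hence

$$\sum_iI(a_i;\Pi\mid Z)\le I(a;\Pi\mid Z,b)\le C_A,\qquad\text{and likewise}\qquad\sum_iI(b_i;\Pi\mid Z)\le C_B. \tag{11}$$

Fix $i$. Let $\nu_{00},\nu_{10},\nu_{01},\nu_{11}$ be the laws of $(Z_{-i},\Pi)$ when $(a_i,b_i)$ is set to $(*,0)$, $(\text{free},0)$, $(*,1)$ and $(\text{free},1)$, respectively. Let $H(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$, so that $H^2\le\mathrm{KL}$.

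Mutual information is the average KL divergence of the conditional laws from their mixture. Given $Z_i=\mathsf A$, the symbols $*$ and free each have probability at least $1/4$. Given $Z_i=\mathsf B$, each bit has probability at least $1/(4k)$. The triangle inequality for $H$ therefore gives

$$H^2(\nu_{00},\nu_{10})\le16\,I(a_i;\Pi\mid Z),\qquad H^2(\nu_{00},\nu_{01})\le16k\,I(b_i;\Pi\mid Z).$$

Given $Z_{-i}$, the players' other inputs are independent, and each transcript corresponds to a rectangle of inputs. Thus $\nu_{00}\nu_{11}=\nu_{10}\nu_{01}$ pointwise, so $H(\nu_{00},\nu_{11})=H(\nu_{10},\nu_{01})$. Since $\nu_{00}(\text{accept})=0$,

$$\nu_{11}(\text{accept})\le H^2(\nu_{00},\nu_{11})\le32\big(I(a_i;\Pi\mid Z)+k\,I(b_i;\Pi\mid Z)\big).$$

The actual instance with $c_j=i$ produces the law $\nu_{11}$. We average over $i$ and the public keys, and use (11), $d'\ge d/2$ and $T_0\le3(T+k)/k$. This gives

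$$\frac13\le\frac{32(C_A+kC_B)}{d'}=O\Big(\frac{\Lambda(T+k)(1+m/k)}d\Big),$$

which rearranges to (b). ∎

*Proof of Theorem 1.* For $Q\le d$, Theorem 4 gives $\widetilde O(d)$ and Theorem 6 gives $\widetilde O(Q+dQ^{1/3}/m)$. Together they give the upper bound.

Theorem 7(a) gives the term $Q$ in the lower bound. Since $k\le Q$, it also gives $T_m^*+k=O(T_m^*\log m)$. Theorem 7(b), with $k=\widetilde\Theta(Q^{1/3})$, then gives the remaining term. ∎

## 5 Perspective

The value of multiway feedback depends on the decision space. On the simplex, larger queries give at most a polylogarithmic benefit until $m\approx Q^{1/3}$. The benefit then grows linearly in $m$, and saturates when the cost reaches the number of bits needed to describe a good mixture. Duels alone already achieve the optimal complexity of exact function values, up to logarithms.

Two cases remain open. For a perfectly exact oracle, our lower bound is $\widetilde\Omega(Q+d/m)$ when $Q\le d$, and we do not know whether superpolynomially fine distinctions can remove the factor $Q^{1/3}$. For $Q>d$, we have settled duels up to $Q=d^3$, but not whether large $m$ can improve on $\sqrt{dQ}$. We have also not optimized the logarithmic factors, which would matter in practice for small $m$.

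## References

- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- E. Gorbunov, P. Dvurechensky, A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. *SIAM J. Optim.*, 2022.
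- M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.
- K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
- T. Kerdreux, F. Pedregosa, A. d'Aspremont. Frank–Wolfe with subsampling oracle. *ICML*, 2018.
- A. Lobanov. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.
- P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
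- A. Saha, V. Feldman, T. Koren, Y. Mansour. Faster convergence with multiway preferences. arXiv:2312.11788, 2023.
- A. Saha, T. Koren, Y. Mansour. Dueling convex optimization. *ICML*, 2021.

## Appendix A: Proof of Lemma 2

The function $s\mapsto f(x+s(v-x))$ is convex and $2G$-Lipschitz on $[0,1]$. Compare the two trisection points of the current interval, and discard the outer third next to the loser.

The loser stays in the interval. By convexity, every discarded point has value at least the loser's value minus $\xi$. So each step raises the minimum over the interval by at most $\xi$. After $O(\ell)$ steps, any point of the interval is within $P^{-10}$ of the original minimum.

Now let $p$ be any point with $\Delta(p)\le3/2$. Taking $s=1$ in (2) gives $g_p(v)\le2$. Taking $s=g_p(v)_+/2$ then gives

$$\min_{[p,v]}f\le f(p)-g_p(v)_+^2/4. \tag{12}$$

Part (a) follows from (12) at $p=x'$, since $[x',v]\subseteq[x,v]$.

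For (b), note that $\Phi$ is a nonincreasing, $4Q^2$-Lipschitz function of $\Delta$. An error of $2P^{-10}$ in value therefore costs at most $P^{-7}$ in $\Phi$, which proves the first claim.

Finally, let $\Delta=\Delta(x)>\epsilon$ and $a=g_x(v)_+^2/4$. By (12), $a\le\Delta$, and the best point of $[x,v]$ has

$$\Phi\ge\min\Big\{\frac1{\Delta-a},\,2Q\Big\}\ge\frac1\Delta+\frac a{\Delta^2}.$$

The last step uses $1/\Delta+a/\Delta^2\le2/\Delta<2Q$. ∎

## Appendix B: Proof of Lemma 3

Write $g_i=g_x(i)$, $\delta=P^{-4}$, $b=\log(1/\delta)$ and $h=P^{-18}$.

**Sign tests.** For a nonzero $c\in\mathbb R^d$, compare the two feasible points

$$x^\pm=x+\frac h{\|c\|_1}\sum_i(\pm c_i)_+\,(e_i-x).$$

By (2) and convexity, $f(x^-)-f(x^+)$ is within $h^2/2$ of $h\langle c,g\rangle/\|c\|_1$. Since $\xi\le h^2/2$, this duel reveals the sign of $\langle c,g\rangle$ whenever

$$|\langle c,g\rangle|>h\|c\|_1. \tag{13}$$

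For two linear forms $A$ and $A'$ in $g$, testing the signs of $A+A'$ and $A-A'$ compares $|A|$ with $|A'|$.

**Random scaling.** Draw independent standard exponentials $E_i$. Put $y_i=w_ig_i/E_i$ and $I=\arg\max_i|y_i|$. Let $M=\sum_iw_i|g_i|$ and $p_i=w_i|g_i|/M$. By (1), $M\ge\epsilon P^{-2}$.

The variables $M/|y_i|$ are independent exponentials with rates $p_i$. So $\Pr[I=i]=p_i$, and $M/|y_I|$ is a standard exponential. Each of the following events fails with probability at most $\delta$.

1. $\min_iE_i\ge\delta/d$, by a union bound.
2. $|y_I|\ge M/b$, by the exponential tail.
3. $|y_j|\le|y_I|/(1+\delta)$ for all $j\ne I$. Given the smallest exponential and its index, the gap to the next one is exponential with rate at most $1$. The failure probability is therefore at most $\delta\,\mathbf E[M/|y_I|]=\delta$.
4. $\sum_j\min\{|y_j|/M,1\}\le2(1+\log d)+b$. The terms are independent and lie in $[0,1]$. Their means are at most $p_j(1+\log(1/p_j))$, which sum to at most $1+\log d$. A Chernoff bound gives the claim.

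Assume that all four events hold. Events 2 and 4 give $\|y\|_1\le K|y_I|$, where $K=b(2+2\log d+b)=O(\ell^2)$.

**Finding $I$.** Form a set $R$ by including each item independently with probability $1/(8K)$. By Markov's inequality, with probability at least $1/(16K)$,

$$I\in R\qquad\text{and}\qquad\sum_{j\in R\setminus\{I\}}|y_j|\le|y_I|/4. \tag{14}$$

If $R$ is nonempty, split it in half and keep the half whose sum of $y_j$ is larger in absolute value. Repeat until one candidate remains. Under (14), every tested form has absolute value at least $\frac34|y_I|$, and correct tests always keep the half containing $I$.

Run $\lceil16Kb\rceil$ independent trials. With probability at least $1-\delta$, one of them satisfies (14). Then go through the distinct candidates, each time keeping the one with larger $|y_j|$. By event 3, the forms tested in any comparison involving $I$ have absolute value at least $\delta|y_I|/2$. Finally, test the sign of the surviving $y_j$. If there is no candidate, return an arbitrary item and sign.

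It remains to check that the tests we rely on are correct. By event 1, each has $\|c\|_1\le d^2P^2/\delta\le P^8$. By event 2, each has $|\langle c,g\rangle|\ge\delta M/(2b)\ge P^{-9}$. So (13) holds for all of them.

The routine therefore returns $(I,\operatorname{sign}g_I)$ with probability at least $1-5\delta\ge1-P^{-3}$. It uses $O(Kb\log d)=O(\ell^4)$ duels on every input. ∎
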